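# Kronecker neural networks with infinitely many harmonics: friction, sticking, and the end of the head start

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kronecker neural network with the Rowdy activation adds $K$ trainable harmonics to a fixed activation function. Jagtap, Shin, Kawaguchi and Karniadakis proved that its loss initially decays faster than that of the underlying feed-forward network. We ask how long this head start lasts, and what training converges to as $K\to\infty$ with the number of neurons fixed. The answer depends on the amplitude scale $\lambda$ of the harmonics. If $\lambda^2K$ is small, the head start lasts for a time of order $1/K$, and the feed-forward network then takes the lead. For small fixed $\lambda^2K$, the limit is a gradient flow with a friction inversely proportional to the velocity of each pre-activation. For $\lambda=K^{-\beta}$ with $1/2<\beta<1$, the harmonics vanish uniformly, but a pre-activation that comes to rest stays there. This can stall even a convex problem at positive loss. For $\beta<1/2$, the network memorizes the data while its weights stay frozen.

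## 1. Introduction

A common argument for adaptive activation functions is that additional parameters can only increase the instantaneous rate of descent. Jagtap, Shin, Kawaguchi and Karniadakis [1] made this precise for Kronecker neural networks (KNNs), whose activation is a trainable combination of $K$ functions. Their Theorem 3.3 shows that a two-layer KNN has a smaller loss than the corresponding feed-forward (FF) network on some interval $(0,T)$. They give no estimate of $T$, and they note that the inequality need not persist. Their main example is the Rowdy activation, in which the added functions are sinusoidal harmonics.

A KNN is widened by increasing $K$. It is therefore natural to look for its limit as $K\to\infty$, in the way that one studies the infinite-width limit of an FF network. In this paper we find that limit for the Rowdy activation

$$\phi(z)+\lambda\sum_{k=1}^K\alpha_k\sin(kz),\qquad \alpha(0)=0 .$$

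The size of the harmonics in the tangent kernel is measured by $\varepsilon=\lambda^2K/2$. Our results are as follows.

- For small $\varepsilon$, the KNN is overtaken at a time of order $1/K$. To leading order, it then falls behind at exactly the rate at which it initially gained.
- For small fixed $\varepsilon$, the weights converge at rate $K^{-1/2}$ to the solution of an implicit equation with a friction term.
- For $\lambda=K^{-\beta}$ with $1/2<\beta<1$, the activation and the initial tangent kernel converge to those of the FF network, but the training dynamics do not. They converge to a *sticky flow*, in which pre-activations freeze at their turning points.
- For $\beta>1$ the FF dynamics are recovered, and for $\beta<1/2$ the weights do not move. No scaling changes the activation by more than $O(K^{-1/2})$ in $L^2$ in bounded time.

The first three results have a common cause. Each pre-activation digs a well of width $1/K$ in the loss at its current position. A fast one must keep climbing out of its own trail, and a slow one is trapped.

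The closest later analysis is that of Shor, Litany and Bronstein [2], who use nearly the same activation. Their guarantee concerns instantaneous descent and its fixed-kernel approximation. In our limit, that approximation predicts the wrong sign for the effect of the harmonics. Molina and Sahli Costabal [3] allow infinitely many harmonics, with prescribed summable coefficients, in the kernel regime. Haas et al. [4] use a prescribed high-frequency perturbation of the activation to obtain benign overfitting. Our classification by scaling is modeled on the infinite-width theory [5, 6]. Friction is known to arise from gradient flows in a *prescribed* oscillatory energy [7, 8], whereas here the flow creates the oscillations. Particles in traps that deepen with time were simulated in [9], and self-attraction is known to localize certain diffusions [10]. To our knowledge, the two limits obtained here are new.

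Section 2 sets up the model. Section 3 states the results, Section 4 gives two examples in closed form, and Section 5 is a summary. The proofs are in the appendices.

## 2. Mathematical Setup and Rowdy Networks

Fix data $\{(x_j,y_j)\}_{j=1}^m$ with distinct $x_j\in\mathbb R^d$, and write $\tilde x=[x;1]$. Fix a width $N$ and a function $\phi\in C^\infty(\mathbb R)$. We compare

$$u^{\rm FF}(x)=\sum_{i=1}^Nc_i\phi(v_i\cdot\tilde x),\qquad u^{\mathcal K}(x)=\sum_{i=1}^Nc_i(\phi+s)(v_i\cdot\tilde x),\qquad s(z)=\lambda\sum_{k=1}^K\alpha_k\sin(k\omega_kz).$$

The Rowdy activation of [1] with unit scaling factor has $\lambda=1$. Changing $\lambda$ is equivalent to multiplying the learning rate of the amplitudes by $\lambda^2$.

Let $\theta=(c_i,v_i)_{i\le N}$. All results also hold if the $c_i$ are held fixed and omitted from $\theta$. Both networks start from the same $\theta_0$, with $\alpha=0$ and $\omega_k=1$, and follow the gradient flow of the loss $\frac12\sum_j(u(x_j)-y_j)^2$. The KNN trains $\theta$ and $\alpha$. As in the convergence analysis of [1], the frequencies stay fixed unless we say otherwise. We denote the two weight trajectories by $\theta(t)$ and $\theta^{\rm FF}(t)$, and the two losses by $L^{\mathcal K}(t)$ and $L^{\rm FF}(t)$.

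A *site* is a pair $a=(i,j)$. Its pre-activation is $z_a=v_i\cdot\tilde x_j=e_a\cdot\theta$, for a constant vector $e_a$. A *gap* is one of the functions $z_a+z_b$, or $z_a-z_b$ with $a\ne b$. It is *closed* when its value lies in $2\pi\mathbb Z$. We write $|x|_{\mathbb T}=\operatorname{dist}(x,2\pi\mathbb Z)$. The constants $c,C>0$ may depend on the data, $\phi$, $\theta_0$ and the time horizon, but not on $K$ or $\varepsilon$.

### 2.1. Elimination of the amplitudes

Put $q_a=s(z_a)$ and $p_a=s'(z_a)$. The loss of the KNN is

$$\mathcal L(\theta,q)=\frac12\sum_jr_j^2,\qquad r_j=\sum_ic_i\big(\phi(z_{ij})+q_{ij}\big)-y_j .$$

Let $g_a=\partial_{q_a}\mathcal L=c_ir_j$. For the FF network, define $\gamma_a(\theta)=\partial_{q_a}\mathcal L(\theta,0)$ and $f(\theta)=-\nabla_\theta\mathcal L(\theta,0)$. Then $\dot\theta^{\rm FF}=f(\theta^{\rm FF})$, while

$$\dot\theta=-\nabla_\theta\mathcal L(\theta,q)-\sum_ag_ap_ae_a. \tag{1}$$

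Integrating $\dot\alpha_k=-\lambda\sum_bg_b\sin(kz_b)$ gives

$$s_t(z)=-\varepsilon\sum_b\int_0^tg_b(\tau)\big[D(z-z_b(\tau))-D(z+z_b(\tau))\big]d\tau,\qquad D(x)=\frac1K\sum_{k=1}^K\cos kx. \tag{2}$$

The kernel $D$ is even, with $D(0)=1$ and $D'(0)=0$. Let $B(x)=(1+K|x|_{\mathbb T})^{-1}$. Summation by parts and direct integration give

$$|D^{(n)}|\le CK^nB\quad(0\le n\le3),\qquad\int_0^{2\pi}B\le\frac{C\log(2K)}K,\qquad\int_0^{2\pi}B^2\le\frac CK. \tag{3}$$

Since $\sum_{k\le K}k^2\ge K^3/3$, we also have

$$-D''(x)\ge K^2\Big[\tfrac13-(1-D(x))\Big]. \tag{4}$$

The loss decreases, and $\int_0^t(|\dot\theta|^2+|\dot\alpha|^2)\le L^{\mathcal K}(0)$. Hence the flow exists for all time, and on a bounded time interval

$$|\theta|+|g|\le C,\qquad\|s_t\|_\infty\le C\varepsilon t,\qquad\|s_t'\|_\infty\le C\varepsilon Kt. \tag{5}$$

## 3. Gradient Flow Analysis with Many Harmonics

We begin with the duration of the head start.

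**Assumption 3.1.** At $\theta_0$ no gap is closed, and $\nu_a:=e_a\cdot f(\theta_0)\ne0$ for every site $a$.

This holds almost surely if $(c_i,v_i)_i$ has a density, $\phi$ is real-analytic and $\phi^2$ is not a polynomial. Indeed, each gap is a nonzero linear form. The function $\nu_{ij}$ is analytic, and its coefficient of $c_i^2$ is $-\frac12\sum_l(\tilde x_j\cdot\tilde x_l)(\phi^2)'(v_i\cdot\tilde x_l)$. For each $l\ne j$, differentiate in a direction orthogonal to $\tilde x_l$ but not to $\tilde x_j$. What remains is a nonzero multiple of $(\phi^2)^{(m)}(v_i\cdot\tilde x_j)$, so $\nu_{ij}\not\equiv0$.

The assumption implies that $\Gamma:=\sum_a\gamma_a(\theta_0)^2>0$.

**Theorem 3.2.** *Under Assumption 3.1, there are $\varepsilon_0,K_0,A_1,A_2,T_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $K\ge K_0$,*

$$L^{\mathcal K}(t)-L^{\rm FF}(t)\ \begin{cases}\le-\frac12\Gamma\varepsilon t,&0\le t\le A_1/K,\\[2pt] \ge+\frac12\Gamma\varepsilon t,&A_2/K\le t\le T_0.\end{cases}$$

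*Moreover, for each fixed $A$, uniformly in $t\le A/K$ and $\varepsilon\le1$ as $K\to\infty$,*

$$L^{\mathcal K}(t)-L^{\rm FF}(t)=\varepsilon\sum_a\gamma_a(\theta_0)^2\int_0^t\big(1-2D(\nu_a\tau)\big)d\tau+O\big(\varepsilon t(\varepsilon+K^{-1})\big). \tag{6}$$

*If the frequencies $\omega_k$ are also trained, then (6) and the first inequality still hold, and the second inequality holds at $t=A_2/K$.*

*Proof.* See Appendix A. ∎

The integrand in (6) starts at $-1$, which is the gain found in [1]. It is close to $+1$ once the site has left its initial well. The next theorem describes the subsequent motion.

**Theorem 3.3.** *Suppose that, along the FF flow on $[0,T]$, no velocity $\dot z_a$ vanishes and every closed gap has a nonzero time derivative. There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. The equation*

$$\dot{\bar\theta}=f(\bar\theta)-\varepsilon\sum_a\frac{\gamma_a(\bar\theta)^2}{e_a\cdot\dot{\bar\theta}}\,e_a,\qquad\bar\theta(0)=\theta_0, \tag{7}$$

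*has a unique solution on $[0,T]$ that is $C^1$-close to $\theta^{\rm FF}$. For every $K\ge1$ and $t\le T$,*

$$\|\dot\theta-\dot{\bar\theta}\|_{L^2(0,T)}\le\frac{C\varepsilon}{\sqrt K},\qquad|\theta(t)-\bar\theta(t)|+\|s_t\|_\infty\le C\varepsilon\sqrt{t/K}.$$

*Proof.* See Appendix B. ∎

The harmonics thus disappear from the output but remain in the dynamics. Some restriction on $\varepsilon$ is necessary. Multiplying (7) by $\dot{\bar\theta}$ gives $f\cdot\dot{\bar\theta}=|\dot{\bar\theta}|^2+\varepsilon\sum_a\gamma_a^2$, which requires $|f|^2\ge4\varepsilon\sum_a\gamma_a^2$.

The friction in (7) is singular when a site comes to rest, and this singularity survives as $\varepsilon\to0$. To describe it, we define the *sticky flow* $\theta^*$. It starts at $\theta_0$ and follows $f$. Whenever the velocity of a site reaches zero, that site is held fixed from then on. Label the sites that stop as $1,\dots,S$, with stopping times $0=t_0<t_1<\dots<t_S<t_{S+1}=T$. Let $Q_l$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_l)$, and let $\Pi_l=I-Q_l$. Then

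$$\dot\theta^*=\Pi_lf(\theta^*)\quad\text{on }[t_l,t_{l+1}]. \tag{8}$$

**Assumption 3.4.** The sticky flow on $[0,T]$ has the form (8), and the following hold.

1. For $1\le l\le S$, we have $\dot z_l^*\ne0$ on $[0,t_l)$, $\dot z^*_l(t_l-)=0$ and $\ddot z^*_l(t_l-)\ne0$. All other sites have nonzero velocity on $[0,T]$.
2. On $[t_l,T]$, we have $\gamma_l(\theta^*)\ne0$, and no gap involving site $l$ is closed.

Moving sites are allowed to cross one another. By condition 1, $\theta^*$ is $C^1$ and $e_1,\dots,e_S$ are linearly independent.

**Theorem 3.5.** *Suppose that Assumption 3.4 holds and that $\lambda=K^{-\beta}$ with $1/2<\beta<1$. Then, as $K\to\infty$,*

$$\theta\to\theta^*\ \text{ in }C^1[0,T],\qquad\sup_{t\le T}\|s_t\|_\infty\to0,\qquad L^{\mathcal K}(t)\to\mathcal L(\theta^*(t),0)\ \text{ uniformly on }[0,T].$$

*Proof.* See Appendix C. ∎

The two remaining regimes are simpler. The second uses the standard path-length argument for a Polyak–Łojasiewicz inequality [11].

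**Proposition 3.6.**

1. *On any bounded time interval, $|\theta-\theta^{\rm FF}|\le C\varepsilon K$.*
2. *Under Assumption 3.1, there is $C_0$ such that, if $\varepsilon\ge C_0$ and $K\ge C_0$, then for all $t\ge0$,*
$$L^{\mathcal K}(t)\le L^{\mathcal K}(0)e^{-c\varepsilon t},\qquad|\theta(t)-\theta_0|\le C\varepsilon^{-1/2},\qquad\|s_t\|_{L^2(0,2\pi)}\le CK^{-1/2}.$$
*On bounded time intervals, the last bound holds for $K\ge C_0$ and every $\varepsilon>0$.*

*Proof.* See Appendix D. ∎

Part 2 includes the unnormalized choice $\lambda=1$. In that case the training loss decays at a rate of order $K$, while the weights and the activation (in $L^2$) change by only $O(K^{-1/2})$.

## 4. Explicit Examples

In both examples, $N=1$, the output weight is fixed at $c_1=1$, and $\phi(z)=z$. The FF problem is then linear least squares.

### 4.1. One data point

Take $x_1=0$ and a nonzero initial residual $r=z-y_1$. The FF flow is $\dot r=-r$, and (7) reads $\dot r=-r-\varepsilon r^2/\dot r$. For any $T$ and sufficiently small $\varepsilon$, Theorem 3.3 gives

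$$\lim_{K\to\infty}L^{\mathcal K}(t)=L^{\mathcal K}(0)\,e^{-(1+\sqrt{1-4\varepsilon})t},\qquad t\le T.$$

The FF decay rate is $2$. When $z(0)\notin\pi\mathbb Z$, freezing the initial tangent kernel predicts the limiting rate $2+2\varepsilon$. The true limiting rate is $2-2\varepsilon+O(\varepsilon^2)$.

### 4.2. Two data points

Take $x_{1,2}=\pm\sqrt2$ and $y=(1,2)$, and start from $z=(1,5/2)$. The Gram matrix of $\tilde x_1,\tilde x_2$ has diagonal entries $3$ and off-diagonal entries $-1$. The FF residuals are

$$r_1=\tfrac14(e^{-2t}-e^{-4t}),\qquad r_2=\tfrac14(e^{-2t}+e^{-4t}).$$

The first site stops at $t_1=\frac12\log2$, where $r=(1/16,3/16)$. Afterwards the sticky flow has $r_1=1/16$ and $\dot r_2=-\frac83r_2$. Since $z_1\in[1,17/16]$ and $z_2\in(2,5/2]$, Assumption 3.4 holds for every $T>t_1$. For $1/2<\beta<1$ and every fixed $t\ge t_1$, Theorem 3.5 gives

$$\lim_{K\to\infty}L^{\mathcal K}(t)=\frac{1+9e^{-16(t-t_1)/3}}{512},\qquad\text{whereas}\qquad L^{\rm FF}(t)=\frac{e^{-4t}+e^{-8t}}{16}.$$

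Thus a trainable perturbation that tends to zero uniformly makes the limiting flow stall at loss $1/512$.

## 5. Summary

For $\lambda\asymp K^{-\beta}$, the many-harmonic limits of a two-layer Rowdy network are as follows.

| Scaling | Limit of training |
|---|---|
| $\beta>1$ | feed-forward gradient flow |
| $1/2<\beta<1$ | sticky flow (8) |
| $\beta=1/2$, $\varepsilon$ small | flow with friction (7) |
| $\beta<1/2$ | instantaneous memorization, frozen weights |

In the first three regimes, the head start ends at a time of order $1/K$.

These results concern gradient flow with large $K$, so they do not conflict with the experiments of [1], which use at most nine terms. We have not treated $\beta=1$, intermediate values of $\varepsilon$, or the motion after Assumption 3.4 fails. Trained frequencies are covered only on the time scale $1/K$.

## Appendix A. Proof of Theorem 3.2

**The expansion.** Let $t\le A/K$ and $\eta=\varepsilon+1/K$, and write $\gamma_a$ for $\gamma_a(\theta_0)$.

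Suppose first that the frequencies are trained. The bounds on $\theta$ and $g$ in (5) remain valid. They give $|\lambda\alpha_k|\le C\varepsilon t/K$, hence $|\dot\omega_k|\le C\varepsilon t$ and $|k\omega_k-k|\le C/K$. Therefore (2) still gives $q_a$ up to $O(\varepsilon t/K)$, and $p_a$ up to $O(\varepsilon t)$. The following argument thus applies whether or not the frequencies are trained.

No gap is closed, so by (3) all terms of (2) other than $D(z_a(t)-z_a(\tau))$ contribute errors of the same two orders. Since $|p|\le C\varepsilon$ and $|q|\le C\varepsilon t$, we have

$$g_a=\gamma_a+O(1/K),\qquad z_a(t)-z_a(\tau)=\nu_a(t-\tau)+O(\eta/K).$$

It follows that

$$q_a=-\varepsilon\gamma_a\int_0^tD(\nu_a\tau)d\tau+O(\varepsilon t\eta),\qquad\nu_ap_a=\varepsilon\gamma_a\big(1-D(\nu_at)\big)+O(\varepsilon\eta).$$

By (1), $\theta-\theta^{\rm FF}=-\sum_a\gamma_ae_a\int_0^tp_a+O(\varepsilon t/K)$. Expanding $\mathcal L$ gives

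$$L^{\mathcal K}-L^{\rm FF}=\sum_a\gamma_a\Big(q_a+\int_0^t\nu_ap_a\Big)+O(\varepsilon t/K),$$

which proves (6).

Since $1-D(x)\le K^2x^2/2$, the first inequality follows for small $A_1$. By (3), $t^{-1}\int_0^t|D(\nu_a\tau)|d\tau\le C(Kt)^{-1/2}$. This gives the second inequality at $t=A_2/K$ when $A_2$ is large, with $\varepsilon_0$ and $K_0$ chosen afterwards.

**Later times.** Now let the frequencies be fixed. For small $T_0$, Theorem 3.3 applies on $[0,T_0]$; its proof does not use the present theorem. As shown in Appendix B, $\dot{\bar\theta}=f_\varepsilon(\bar\theta)$ with $f_\varepsilon-f=O(\varepsilon)$ in $C^1$. Hence

$$\bar\theta-\theta^{\rm FF}=-\varepsilon t\sum_a\frac{\gamma_a^2}{\nu_a}e_a+O\big(\varepsilon t(\varepsilon+t)\big).$$

Using $f(\theta_0)\cdot e_a=\nu_a$ and the estimates of Theorem 3.3, we obtain

$$L^{\mathcal K}-L^{\rm FF}=\varepsilon t\Big[\Gamma+O\big(\varepsilon+t+(Kt)^{-1/2}\big)\Big].$$

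It remains to take $\varepsilon_0$ and $T_0$ small and $A_2$ large. ∎

## Appendix B. Proof of Theorem 3.3

Near the FF trajectory, the numbers $e_a\cdot f$ are bounded away from zero. The implicit function theorem therefore turns (7) into $\dot{\bar\theta}=f_\varepsilon(\bar\theta)$, with $f_\varepsilon-f=O(\varepsilon)$ in $C^1$. This gives existence and uniqueness, together with $\|\bar\theta-\theta^{\rm FF}\|_{C^1}\le C\varepsilon$ and $|\ddot{\bar\theta}|\le C$. Write $\bar z_a=e_a\cdot\bar\theta$ and $\Delta=\theta-\bar\theta$.

Let $[0,T']\subset[0,T]$ be the largest interval on which $|p|\le\delta$. By (1), (5) and Grönwall's inequality, $\theta$ is within $C(\delta+\varepsilon)$ of $\theta^{\rm FF}$ in $C^1[0,T']$. For small fixed $\delta$ and small $\varepsilon_0$, there is thus $c_0\in(0,1]$ such that

$$c_0\le|\dot z_a|\le C,\qquad|Z|_{\mathbb T}+|\dot Z|\ge2c_0\quad\text{for every gap }Z, \tag{9}$$

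and $\dot z_a$ has the sign of $\dot{\bar z}_a$. Applying Cauchy–Schwarz to (2) and using (3) gives

$$\|s_t\|_\infty\le C\varepsilon\sqrt{t/K}. \tag{10}$$

Define

$$(\mathcal A^\pm_{ab}h)(t)=\int_0^th(\tau)\,\partial_\tau\big[D(z_a(t)\pm z_b(\tau))\big]d\tau.$$

Differentiating (2) in $z$ shows that $p_a=\varepsilon\sum_{b,\pm}\mathcal A^\pm_{ab}(g_b/\dot z_b)$. We split $g_b/\dot z_b=\rho_b+h_b$, where

$$\rho_b=\frac{g_b}{\dot{\bar z}_b},\qquad h_b=-\frac{g_b\,e_b\cdot\dot\Delta}{\dot z_b\,\dot{\bar z}_b}.$$

Since $\dot q_a=p_a\dot z_a+O(\varepsilon)$ is bounded, so is $\dot\rho_b$. Integration by parts gives

$$\mathcal A^\pm_{ab}\rho_b(t)=\rho_b(t)D(z_a(t)\pm z_b(t))-\rho_b(0)D(z_a(t)\pm z_b(0))-\int_0^t\dot\rho_b(\tau)D(z_a(t)\pm z_b(\tau))d\tau.$$

For $\mathcal A^-_{aa}$ the first term is $\rho_a(t)$. By (3), (9) and Lemma B.1(i) below, every other term is bounded and has $L^2$ norm $O(K^{-1/2})$. Thus

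$$p_a=\varepsilon\Big(\rho_a+\sum_{b,\pm}\mathcal A^\pm_{ab}h_b+\mathcal R_a\Big),\qquad|\mathcal R_a|\le C,\quad\|\mathcal R_a\|_{L^2}\le CK^{-1/2}. \tag{11}$$

Subtracting (7) from (1) yields

$$\dot\Delta=-\varepsilon\sum_ag_a\Big(\sum_{b,\pm}\mathcal A^\pm_{ab}h_b+\mathcal R_a\Big)e_a+O(|\Delta|+|q|).$$

Take the inner product with $\dot\Delta$ in $L^2(0,t)$, and note that $-g_ae_a\cdot\dot\Delta=\dot z_a\dot{\bar z}_ah_a$ and $|h|\le C|\dot\Delta|$. Lemma B.1(ii), (iii) and (10) give

$$\|\dot\Delta\|^2\le C\varepsilon\|\dot\Delta\|^2+C\big(\varepsilon K^{-1/2}+\|\Delta\|\big)\|\dot\Delta\|.$$

For small $\varepsilon$, the first term on the right is absorbed. Since $|\Delta(\tau)|^2\le T\|\dot\Delta\|^2_{L^2(0,\tau)}$, Grönwall's inequality gives $\|\dot\Delta\|_{L^2(0,T')}\le C\varepsilon K^{-1/2}$.

Now (11) and Lemma B.1(i) imply $|p|\le C\varepsilon<\delta$. Hence $T'=T$. The pointwise bound on $\Delta$ follows by Cauchy–Schwarz. ∎

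**Lemma B.1.** *Under (9), the following hold with norms in $L^2(0,t)$, for every $t\le T'$.*

*(i) $|\mathcal A^\pm_{ab}h(t)|\le C\sqrt K\|h\|$, and $\|D(Z)\|\le CK^{-1/2}$ for every gap $Z$.*

*(ii) Every operator $\mathcal A^\pm_{ab}$ other than the $\mathcal A^-_{aa}$ has norm at most $C$.*

*(iii) $\int_0^t\dot z_a\dot{\bar z}_a\,h\,\mathcal A^-_{aa}h\le C\|h\|^2$.*

*Proof.* Partition the time interval into at most $C$ pieces $I$, on each of which every site moves by at most $c_0/8$. For a gap $Z=z_a\pm z_b$ and a piece $I$, one of two cases occurs.

- *Far case:* $|Z|_{\mathbb T}\ge c_0/2$ somewhere on $I$. Then $|z_a(t)\pm z_b(\tau)|_{\mathbb T}\ge c_0/4$ on $I\times I$.
- *Near case:* after subtracting a multiple of $2\pi$, we have $|Z|<c_0/2$ and $|\dot Z|\ge c_0$ on $I$.

Part (i) follows from this dichotomy, (3) and Cauchy–Schwarz.

By Parseval's identity, convolution with $D'$ on $L^2(0,2\pi)$ has norm $\pi$. After a change of variables, the kernel of $\mathcal A^\pm_{ab}$ on any full block $I\times I'$ therefore defines an operator of norm at most $C$. It remains to treat the triangles $\{\tau<t\}$ in the diagonal blocks.

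For (ii), the kernel is bounded in the far case. In the near case, split $I$ at the minimum point $t_*$ of $|Z|$. On each part, $Z$ has one sign and $|Z(t)|\ge c_0|t-t_*|$. Write

$$z_a(t)\pm z_b(\tau)=Z(t)\pm\big(z_b(\tau)-z_b(t)\big).$$

The two terms have the same sign either for all $\tau<t$ or for all $\tau>t$. On that triangle, the kernel is bounded in absolute value by

$$\frac C{|t-t_*|+|t-\tau|}\le\frac{2C}{|t-t_*|+|\tau-t_*|}.$$

Hilbert's inequality, which states that the kernel $1/(x+y)$ is bounded on $L^2(0,\infty)$, controls this triangle. The other triangle is the full block minus this one.

For (iii), we may assume that $z_a$ increases, because $D$ is even. Use $x=z_a(t)$ as the variable. Then $W=\dot{\bar z}_a$ is a Lipschitz function of $x$, bounded below by a positive constant. The contribution of a diagonal block is

$$-\iint_{y<x}W(x)D'(x-y)h(x)h(y)\,dy\,dx.$$

Here $|D'(x-y)|\le C/|x-y|$. Replacing $W(x)$ by $\sqrt{W(x)W(y)}\,e^{-|x-y|}$ therefore changes the integral by $O(\|h\|^2)$. The result is one half of the quadratic form of the even kernel $-e^{-|x|}D'(|x|)$, evaluated at $\sqrt Wh$. The Fourier transform of this kernel is

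$$\mathfrak m(\xi)=\frac1K\sum_{k=1}^Kk\big[\psi(k+\xi)+\psi(k-\xi)\big],\qquad\psi(u)=\frac u{1+u^2}.$$

It suffices to bound $\mathfrak m$ from above for $\xi>0$. We have $k\psi(k+\xi)\le1$ and $k\psi(k-\xi)\le1+\xi\psi(k-\xi)$. If $\xi\ge K$, then every $\psi(k-\xi)$ is nonpositive, so $\mathfrak m\le2$. If $\xi<K$, then, since $\psi$ has total variation $2$,

$$\sum_{k=1}^K\psi(k-\xi)\le2+\frac12\log\frac{1+(K-\xi)^2}{1+\xi^2}\le2+\log\frac K\xi.$$

Hence $\mathfrak m\le2+\frac\xi K\big(2+\log\frac K\xi\big)\le4$. ∎

## Appendix C. Proof of Theorem 3.5

Put $R=\log K$ and $\zeta=R^6\sqrt\varepsilon$. Both $1/\varepsilon$ and $\varepsilon K$ grow faster than every power of $R$. By (5), only the convergence of $\theta$ needs proof.

Choose $\delta$ small, so that in particular the windows $J_l=[t_l-\delta,t_l+\delta]$, $1\le l\le S$, are disjoint subsets of $(0,T)$. Then choose $\delta'$ much smaller than $\delta$. Let $[0,T')\subset[0,T)$ be the largest interval on which

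$$|\dot\theta-\dot\theta^*|\le\delta',\qquad\text{and}\qquad|Q_{l-1}\dot\theta|\le\sqrt\varepsilon/R\ \text{ on each }J_l. \tag{12}$$

All times below lie in $[0,T')$. We shall improve both bounds.

**Step 1: removing the distant and fast parts of the history.** Set $\mu_l=|g_l|$. By Assumption 3.4, $\mu_l\ge c$ for $t\ge t_l-\delta$. For these $t$, define

$$V_l(t,x)=\varepsilon\int_{t_l-\delta}^t\mu_l(\tau)D(x-z_l(\tau))d\tau,\qquad P_l(t)=V_l'(t,z_l(t)),$$

and set $V_l=0$ earlier. Primes on $V_l$ denote derivatives in $x$. Since $D'(0)=0$,

$$\dot P_l=V_l''(t,z_l)\,\dot z_l. \tag{13}$$

In (2), the history of site $l$ after time $t_l-\delta$ contributes $-\operatorname{sgn}(g_l)P_l$ to $p_l$. Every other contribution to any $s_t^{(n)}(z_a(t))$ is of one of two kinds. Either the source site moves with speed at least $c$, or the argument of $D$ stays at distance at least $c$ from $2\pi\mathbb Z$. This follows from (12) and Assumption 3.4.

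By (3), these contributions are $O(\varepsilon K^{n-1}R)$. The remaining part of $p_a$ is therefore $O(\varepsilon R)$, with time derivative $O(\varepsilon KR)$. So (1) becomes

$$\dot\theta=f(\theta)+\xi+\sum_l\mu_lP_le_l,\qquad|\xi|\le C\varepsilon R. \tag{14}$$

The $e_l$ are independent and $\dot\theta$ is bounded, so $|P_l|\le C$. Consequently $|\dot q|+|\dot g|\le C$ and $|\dot\xi|\le C\varepsilon KR$.

**Step 2: capture.** On $J_l$, put $F=e_l\cdot\Pi_{l-1}f(\theta)$ and $G=|\Pi_{l-1}e_l|^2>0$. Split $\dot\theta=\Pi_{l-1}\dot\theta+Q_{l-1}\dot\theta$. Then (12) and (14) give

$$\dot z_l=F+G\mu_lP_l+O(\sqrt\varepsilon/R).$$

After replacing $z_l$ by $-z_l$ if necessary, Assumption 3.4(1) gives $F(t_l-\delta)\ge c$ and $-C\le\dot F\le-c$ on $J_l$. It also gives $F<0$ after time $t_l+\delta/2$.

Lemma C.1 below provides a capture time $\sigma_l\le t_l+\delta/2$. We set $\sigma_l=T'$ if capture does not occur before $T'$. Put

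$$\kappa_l(t)=K\zeta+\varepsilon K^2(t-\sigma_l).$$

We claim that

$$V_l''(t,z_l(t))\le-c\,\kappa_l(t)\qquad\text{for all }t\ge\sigma_l. \tag{15}$$

On $J_l$ this is part of the lemma. At $t'=t_l+\delta$ and later, $\kappa_l\asymp\varepsilon K^2$. Since $|V_l'''|\le C\varepsilon K^3$, there is a fixed $\eta\in(0,1/2]$ such that $V_l''(t',\cdot)\le-c\varepsilon K^2$ on the interval $X$ of radius $\eta/K$ about $z_l(t')$.

Suppose that $z_l$ first reaches the boundary of $X$ at a time $t>t'$, say at the right endpoint. Then $D'(z_l(t)-z_l(\tau))\le0$ for $\tau\in[t',t]$. Hence $P_l(t)\le P_l(t')-c\eta\varepsilon K$, which contradicts $|P_l|\le C$. So $z_l$ stays in $X$. Because $D''\le0$ on $[-1/K,1/K]$, the later history only increases the concavity on $X$. This proves (15).

**Step 3: captured sites move slowly.** Let $w_l=Q_l\dot\theta$, so that $\dot z_k=e_k\cdot w_l$ for $k\le l$. Between $\sigma_l$ and the start of $J_{l+1}$ (or until $T'$, if $l=S$), only $P_1,\dots,P_l$ appear in (14). Differentiating and using (13) gives

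$$\dot w_l=\sum_{k\le l}\mu_kV_k''(t,z_k)(e_k\cdot w_l)e_k+O(K\zeta).$$

Since $\kappa_k\ge\kappa_l$ for $k\le l$, (15) implies

$$\tfrac d{dt}|w_l|\le-c\kappa_l|w_l|+CK\zeta. \tag{16}$$

We have $\dot\kappa_l/\kappa_l^2\le R^{-12}$, and $\kappa_l|w_l|\le CK\zeta$ at time $\sigma_l$. By (16), the product $\kappa_l|w_l|$ decreases whenever it exceeds a large multiple of $K\zeta$. Hence

$$\kappa_l|w_l|\le CK\zeta. \tag{17}$$

Together with (13) and both parts of Lemma C.1, this gives $|\dot P_l|\le CK\zeta$ throughout $J_l$, for every $l$. The additional term $\mu_{l+1}P_{l+1}e_{l+1}$ on $J_{l+1}$ therefore does not affect (16). So (17) holds up to time $t_{l+1}+\delta$. In particular,

$$|w_l|\le\frac{C\zeta}{\varepsilon K}=o(\sqrt\varepsilon/R)\qquad\text{on }[t_l+\delta,\,t_{l+1}+\delta].$$

This improves the second bound in (12).

**Step 4: passage to the limit.** For $\sigma_l\le t\le\sigma_l+\zeta$, Lemma C.1(b) and (12) give $|w_l|\le C(|w_{l-1}|+|\dot z_l|)\le C\zeta$. At later times, (17) gives $|w_l|\le C/(\varepsilon K)$. Also $|P_{l+1}|\le C\zeta$ until $\sigma_{l+1}$. With $\sigma_0=0$ and $\sigma_{S+1}=T'$, equation (14) thus yields

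$$\dot\theta=\Pi_lf(\theta)+o(1)\qquad\text{uniformly on }[\sigma_l,\sigma_{l+1}).$$

Assume inductively that $\sigma_l=t_l+o(1)$ and $\theta(\sigma_l)=\theta^*(t_l)+o(1)$. By Grönwall's inequality, until $\sigma_{l+1}$ the curve $\theta$ is $o(1)$-close in $C^1$ to the solution of $\dot\theta=\Pi_lf(\theta)$ that extends the $l$-th piece of $\theta^*$.

Along that solution, the function $F$ of site $l+1$ is strictly decreasing on $J_{l+1}$, with a simple zero at $t_{l+1}$. Lemma C.1(a) therefore gives $\sigma_{l+1}\le t_{l+1}+o(1)$. If $\sigma_{l+1}<T'$, part (b) gives $\sigma_{l+1}=t_{l+1}+o(1)$, and the induction continues.

Since $\dot\theta^*$ is continuous, we conclude that $\dot\theta-\dot\theta^*=o(1)$ uniformly on $[0,T')$. Both bounds in (12) have been improved, so $T'=T$ for large $K$. ∎

**Lemma C.1.** *Let $\varepsilon$, $R$ and $\zeta$ be as above. Let $J=[t_-,t_+)$ have length at most $1$, and let $z\in C^1(J)$ have oscillation at most $1$. Put $V(t,x)=\varepsilon\int_{t_-}^t\mu(\tau)D(x-z(\tau))d\tau$ and $P=V'(t,z(t))$. Suppose that*

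$$\dot z=F+G\mu P+\chi,$$

*where $G>0$ is fixed, $c\le\mu\le C$, $|\dot\mu|\le C$, $c\le F(t_-)\le C$, $-C\le\dot F\le0$ and $|\chi|\le C\sqrt\varepsilon/R$. For large $K$, there is $\sigma\in(t_-,t_+]$ with the following properties for $t\in J$.*

*(a) For $t\le\sigma$, we have $F>0$, $|P|\le C\zeta$ and $|V''|\le CK\zeta$.*

*(b) If $\sigma<t_+$, then $F(\sigma)\le R\sqrt\varepsilon$. For $t\ge\sigma$, with $\kappa=K\zeta+\varepsilon K^2(t-\sigma)$,*

$$-C\kappa\le V''(t,z(t))\le-c\kappa,\qquad|\dot z|\le C(\zeta+t-\sigma).$$

*Proof.* Introduce a speed, a length and an energy:

$$h=R\sqrt\varepsilon,\qquad\ell=R^3/K,\qquad E=R^5\sqrt\varepsilon/K.$$

They satisfy $h\ell=E/R$, $\ell=o(\varepsilon)$ and $RE=\zeta/K=o(\varepsilon^{3/2})$.

Let $U(t,x)=\varepsilon\int_{t_-}^t\mu B(x-z(\tau))d\tau$. This function increases with $t$, and $|V^{(n)}|\le CK^nU$. Let $H(t)=V(t,z(t))$ and $\tilde F=F/(G\mu)$. Then $|\dot{\tilde F}|\le C$, and

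$$\dot H=\varepsilon\mu+\frac{\dot z(\dot z-F-\chi)}{G\mu}\ \ge\ (1-o(1))\varepsilon\mu-\tilde F\dot z. \tag{18}$$

We follow three phases. If $J$ ends before the time $\sigma$ defined in Phase 3, we set $\sigma=t_+$, and the bounds obtained up to then prove (a).

*Phase 1: until the time $\sigma'$ at which $F=h$.* As long as $\dot z\ge h/2$, (3) gives $U\le C\varepsilon R/(Kh)=C\sqrt\varepsilon/K$. Then $|P|\le C\sqrt\varepsilon$, so $\dot z\ge h-C\sqrt\varepsilon>h/2$. These bounds therefore persist throughout the phase, and $U\le CE/R^5$.

*Phase 2: until the first time $\sigma''$ at which $|H|=E$.* The identity in (18) gives $\dot H\ge\varepsilon\mu-(F+\chi)^2/(4G\mu)$. For a small fixed $\eta$, it follows that $\dot H\ge c\varepsilon$ when $0\le F\le2\eta\sqrt\varepsilon$. A decrease of $F$ from $2\eta\sqrt\varepsilon$ to $\eta\sqrt\varepsilon$ takes time at least $c\sqrt\varepsilon$, and would raise $H$ by $c\varepsilon^{3/2}>2E$. Hence

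$$\eta\sqrt\varepsilon\le F\le h\qquad\text{throughout Phase 2.}$$

Consider an interval $[t,t']$ in this phase with length between $\Lambda E/\varepsilon$ and $2\Lambda E/\varepsilon$, where $\Lambda$ is a large constant. This length is $o(\sqrt\varepsilon)$, so the total variation of $1/\tilde F$ on the interval is $o(1/\tilde F(t))$. Divide (18) by $\tilde F$, and integrate the term $\dot H/\tilde F$ by parts. Since $|H|\le E$,

$$z(t')-z(t)\ge\frac{c\Lambda E-3E}{\tilde F(t)}\ge\frac{cE}h>\ell.$$

Any longer interval is a concatenation of such intervals. So during Phase 2 the site spends time at most $CE/\varepsilon$ in any spatial interval of length $\ell$.

Now fix a spatial interval $X$ of length $\ell$, and cut the range of $z$ into cells of length $\ell$. Each cell carries mass $\varepsilon\int\mu\le CE$ from this phase. The cells at distance at least $\ell$ from $X$, modulo $2\pi$, contribute at most

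$$\sum_{1\le n\le C/\ell}\frac{CE}{Kn\ell}\le\frac{CE}{R^2}$$

to $U$ on $X$. The boundedly many remaining cells contribute at most $CE$ pointwise. By (3), they contribute at most $CER/(K\ell)=CE/R^2$ on average over $X$. Thus, up to time $\sigma''$,

$$U\le CE,\qquad\frac1\ell\int_XU\le\frac{CE}{R^2}. \tag{19}$$

*Phase 3: after $\sigma''$.* Let $M(t)=E+\varepsilon\int_{\sigma''}^t\mu$. By (3), the bounds (19) continue to hold with $M(t)$ in place of $E$.

The function $M$ doubles at most $CR$ times, and $U$ increases with $t$. Summing over the doubling times shows that the average of $\sup_{t\ge\sigma''}U(t,x)/M(t)$ over $X$ is at most $C/R$. We can therefore choose $x_-<z(\sigma'')<x_+$, both within $\ell$ of $z(\sigma'')$, such that

$$|V(t,x_\pm)|\le CE/R\quad(t\le\sigma''),\qquad|V(t,x_\pm)|\le CM(t)/R\quad(t\ge\sigma''). \tag{20}$$

Suppose that $t\in[\sigma',\sigma'']$ and that $z$ stays in $[x_-,x_+]$ on $[t,t']$. Integration by parts gives $|\int_t^{t'}\tilde F\dot z|\le C(h+t'-t)\ell$. By (18),

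$$H(t')-H(t)\ge(1-o(1))\,\varepsilon\int_t^{t'}\mu-CE/R. \tag{21}$$

First apply (21) with $t'=\sigma''$. Take $t$ to be the last visit to $x_\pm$ in Phase 2, or $t=\sigma'$ if there is none. In either case $|H(t)|=o(E)$, so $H(\sigma'')\ge-o(E)$. Hence $H(\sigma'')=+E$.

Next apply (21) from $t=\sigma''$. It gives $H\ge(1-o(1))M$ until $z$ reaches $x_\pm$. By (20), it can never reach these points. Thus $H\ge(1-o(1))M$ throughout Phase 3.

Apply (4) to the history after $\sigma''$, and (19) to the earlier history. We obtain

$$-V''(t,z(t))\ge K^2\Big[\tfrac13M-(M-H)-CE\Big]\ge K^2\Big[\big(\tfrac13-o(1)\big)M-CE\Big].$$

Define $\sigma$ by $M(\sigma)=RE$. Up to this time, $U\le CRE=C\zeta/K$. Also $\sigma-\sigma''\le CRE/\varepsilon=o(\sqrt\varepsilon)$, so $0<F(\sigma)\le h$. This proves (a) and the first claim of (b). After $\sigma$ we have $K^2M\asymp\kappa$, which gives the two bounds on $V''$.

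Finally, $\dot P=V''(F+\chi+G\mu P)$ with $V''<0$. So $|P|$ decreases whenever $G\mu|P|>|F+\chi|$. Since $|P(\sigma)|\le C\zeta$ and $|F(t)|\le h+C(t-\sigma)$, we get $|P|\le C(\zeta+t-\sigma)$. The bound on $\dot z$ follows. ∎

## Appendix D. Proof of Proposition 3.6

By (1) and (5), $\dot\theta=f(\theta)+O(\varepsilon K)$. Grönwall's inequality proves part 1.

For part 2, choose a ball about $\theta_0$ on which every gap stays away from $2\pi\mathbb Z$ and $\sum_ic_i^2\ge c$. Write $L$ for the loss as a function of $(\theta,\alpha)$. For $\theta$ in this ball, any $\alpha$ and large $K$,

$$|\nabla_\alpha L|^2=\varepsilon\sum_{a,b}g_ag_b\big[D(z_a-z_b)-D(z_a+z_b)\big]\ge\frac\varepsilon2|g|^2=\varepsilon L\sum_ic_i^2.$$

Therefore $\dot L\le-c\varepsilon L$ and $-\frac d{dt}\sqrt L\ge c\sqrt\varepsilon\,|\nabla L|$. The path of $(\theta,\alpha)$ thus has length at most $C\varepsilon^{-1/2}$ while $\theta$ is in the ball. For large $\varepsilon$, $\theta$ never leaves the ball. This proves the first two bounds.

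The third follows from $\|s\|^2_{L^2(0,2\pi)}=2\pi\varepsilon|\alpha|^2/K$. When $\varepsilon\le C_0$, use the same identity together with $|\alpha(t)|^2\le tL^{\mathcal K}(0)$. ∎
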